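# VARIANCE REDUCTION BY SMOOTHING: A SOBOLEV CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing of the empirical distribution is known to lower the asymptotic variance of a functional whose influence function is piecewise smooth and has jumps. In the first part of the paper we find the leading term of the reduction for bounded measurable influence functions on $\mathbb R^d$. For a kernel of order $2m$ and smoothing parameter $h$, the reduction is of larger order than $h^{2m}$ if and only if the influence function is not locally in the Sobolev space $H^m$. We assume that the influence function is stable under smoothing and is smooth outside a compact set, near which the density is smooth and positive. For positive kernels a weighted version needs only stability and finite Fisher information. In the second part we study the exact mean square error on Sobolev neighbourhoods of order $m>d/2$. For linear functionals the same criterion decides whether any estimator can uniformly gain more than $O(n^{-2})$ over the empirical functional. When one can, a single smoothed empirical distribution attains the optimal order of the gain. This order is $n^{-1-1/(2m)}$ for quantiles and Winsorized means ($m\ge3$), and $n^{-1-3/(2m)}$ for trimmed means and Huber's estimator ($m\ge4$).

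**2000 AMS Mathematics Subject Classification:** Primary: 62F12; Secondary: 62G20, 62G35, 62C20.

**Key words and phrases:** Smoothing; influence function; variance reduction; deficiency; second order minimax estimation.

## 1. INTRODUCTION

A parameter written as a functional $T(F)$ of the sampled distribution can be estimated by evaluating $T$ at the empirical distribution $\hat F_n$. In the calculus initiated by von Mises [19], the asymptotic variance of this estimator is the second moment of the influence function $\psi$ (cf. [18], Chapter 20). One may also evaluate $T$ at a kernel-smoothed version of $\hat F_n$, accepting a bias in the hope of a smaller variance.

The advantage of doing so is well understood for distribution functions and quantiles, also with kernels of high order ([1], [15], [6], [3]), and for quantile regression [7]. Golubev and Levit [11] obtained exact second order minimax results for distribution functions. At the other extreme, Silverman and Young [16] gave a criterion for linear functionals with a smooth $\psi$, for which smoothing may help or harm.

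General functionals on the line were considered by Fernholz [9], for certain piecewise linear $\psi$, and by Kozek and Jersky [13], whose paper is the closest to ours. They take a positive kernel and a $\psi$ that is twice differentiable except at finitely many points. Their Theorems 3.2–3.4 and 5.1 give a variance reduction of order $h$ when $\psi$ has jumps, and of order $h^2$ for some continuous $\psi$ that are unchanged by smoothing $F$. The corresponding gains in an approximate mean square error are of orders $n^{-4/3}$ and $n^{-2}$. These conditions are only sufficient, and the question of how much any other estimator could gain is not addressed.

In the present paper we replace piecewise smoothness by a necessary and sufficient condition, in any dimension and for kernels of any even order satisfying (2.2) below. Theorems 3.1 and 3.2 identify the reduction with an explicit quadratic form in $\psi$. Theorem 3.1 concerns positive kernels and densities of finite Fisher information. Theorem 3.2 concerns kernels of order $2m$ and densities that are smooth and positive near a compact set containing the singularities of $\psi$. Both contain an error term measuring the effect of smoothing on $\psi$ itself. This term vanishes for linear functionals, and we bound it for L- and M-functionals.

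We then turn to the exact mean square error, for densities in $H^m$ with $m>d/2$. For linear functionals, the best uniform gain of any estimator is governed by the modulus of smoothness of $\psi$, and smoothing attains its order with a bandwidth that does not depend on $\psi$. For trimmed means and Huber's estimator, with $m\ge4$, the optimal gain is of order $n^{-1-3/(2m)}$. Thus, for such densities, these classical estimators waste an unbounded number of observations. Our minimax results give orders, not exact constants.

Several of our tools are borrowed. That the bias profits from the smoothness of both $\psi$ and the density is known from [4] and [14]. Recognizing $H^1$ by a limit of nonlocal quadratic forms is the idea of [5]. Lemma 5.1 is a commutator estimate of Friedrichs type, and the lower bound uses the van Trees method as developed in [10].

Section 2 fixes notation. Section 3 contains the results on the asymptotic variance, and Section 4 those on the mean square error. The estimate underlying both is proved in the Appendix.

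## 2. PRELIMINARIES

The observations $X_1,\dots,X_n$ are independent, with distribution $F$ and density $f$ on $\mathbb R^d$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb R^d)$, $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The letter $C$ denotes constants that may change from line to line. For an integer $r>d/2$ and a bounded open set $U$ with smooth boundary, $H^r(U)$ is a Banach algebra embedded in $C(\bar U)$, and composition with a smooth function maps its bounded sets to bounded sets (cf. [17], Chapter 13).

**2.1. Influence functions.** Let $T$ be a real functional, defined also on signed measures of mass one if the kernel takes negative values. Its influence function $\psi=\psi_F$ is assumed bounded and measurable, with $\int\psi\,dF=0$. Put

$$\sigma^2=\sigma^2(F)=\int\psi^2dF,\qquad R_F(G)=T(G)-T(F)-\int\psi\,dG. \tag{2.1}$$

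**2.2. Kernel-smoothed functionals.** Let $m\ge1$ be an integer. A *kernel of order $2m$* is an even integrable function $k$, supported in the unit ball, such that

$$1-\hat k(\xi)\asymp1-\hat k(\xi)^2\asymp\min(1,|\xi|)^{2m},\qquad \xi\in\mathbb R^d. \tag{2.2}$$

It has integral one, and its moments of orders $1,\dots,2m-1$ vanish. Every even probability density on the unit ball is of order 2. If $k_0$ is an even probability density on the ball of radius $1/(2m)$, then $\hat k=1-(1-\hat k_0^2)^m$ defines a kernel of order $2m$, which is infinitely differentiable when $k_0$ is.

Let $k_h=h^{-d}k(\cdot/h)$ and $S_hv=v*k_h$. Let $F_h$ and $\tilde F_{n,h}$ be the convolutions of $F$ and $\hat F_n$ with $k_h$. We assume that the influence functions $\psi_h$ of $T$ at $F_h$ exist and are uniformly bounded for small $h$. By Fernholz's chain rule ([8]; [13], Proposition 2.1), the smoothed functional has influence function $S_h\psi_h$. As in [13], we study its asymptotic variance

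$$\sigma_h^2=\operatorname{Var}_F(S_h\psi_h).$$

The effect of smoothing on $\psi$ is measured by

$$\varepsilon_h=\inf_{s\in\mathbb R}\int|S_h(\psi_h-\psi)-s|\,dF,$$

which is zero for linear functionals. Since all functions involved are bounded,

$$\sigma^2-\sigma_h^2=V_h+O(\varepsilon_h),\qquad\text{where}\quad V_h=\operatorname{Var}_F\psi-\operatorname{Var}_FS_h\psi. \tag{2.3}$$

The reduction will be expressed through the quadratic form

$$E_h(v)=\|v\|^2-\|S_hv\|^2=(2\pi)^{-d}\int\big(1-\hat k(h\xi)^2\big)|\hat v(\xi)|^2d\xi .$$

We also use, for $0<h\le1$, the norm

$$N_h(v)^2=(2\pi)^{-d}\int\lambda_h^{2m}|\hat v|^2d\xi,\qquad \lambda_h(\xi)=\min(1,h\langle\xi\rangle).$$

By (2.2) and monotone convergence,

$$N_h(v)^2\asymp E_h(v)+h^{2m}\|v\|^2,\qquad h^{-m}N_h(v)\uparrow\|v\|_{H^m}\in[0,\infty]\quad\text{as }h\downarrow0. \tag{2.4}$$

**2.3. L- and M-functionals.** Let $d=1$, and let $\mu,\nu$ be compactly supported probability measures on $(0,1)$ and $\mathbb R$, respectively. Let $M$ be the distribution function of $\mu$. For a possibly signed distribution function $G$ put $G^\nu(t)=\int G(t+y)\,\nu(dy)$ and

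$$T(G)=b-\int_a^bM\big(G^\nu(t)\big)\,dt. \tag{2.5}$$

If $G$ is monotone, this is the $\mu$-average of the quantiles of $G^\nu$, truncated to $[a,b]$. With $\nu=\delta_0$ we get L-functionals, including quantiles and the $\alpha$-trimmed and $\alpha$-Winsorized means, $0<\alpha<1/2$. With $\mu=\delta_p$ we get monotone M-functionals of location. Huber's functional corresponds to $p=1/2$ and $\nu$ uniform on $[-\kappa,\kappa]$.

Whenever (2.5) is used, we assume that $\operatorname{supp}\mu\subset(F^\nu(a),F^\nu(b))$, that $[a,b]+\operatorname{supp}\nu$ lies in a compact interval $V$, and that $f$ is continuous with $f\ge c>0$ on a bounded open interval $U\supset V$. If $q_p$ is the $p$-quantile of $F^\nu$ and $f^\nu=(F^\nu)'$, then

$$\psi_F(x)=\int\frac{p-\nu([x-q_p,\infty))}{f^\nu(q_p)}\,\mu(dp). \tag{2.6}$$

The same formula applies at any $G$ that is close to $F$ in $C^1(V)$.

## 3. THE EFFECT OF SMOOTHING ON THE ASYMPTOTIC VARIANCE

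We begin with positive kernels, for which no regularity of $\psi$ is needed.

**THEOREM 3.1.** *Let $k$ be an even probability density on the unit ball with covariance matrix $\Sigma$. Assume that $w=\sqrt f\in H^1(\mathbb R^d)$, and put $g=w\psi$. Then, as $h\to0$,*

$$\sigma^2-\sigma_h^2=E_h(g)-h^2\int\psi^2\,\nabla w^\top\Sigma\nabla w\,dx+o\big(E_h(g)+h^2\big)+O(\varepsilon_h). \tag{3.1}$$

*Suppose that $\varepsilon_h=O(h^2)$. If $g\notin H^1$, then $\sigma^2-\sigma_h^2\sim E_h(g)$ and $E_h(g)/h^2\to\infty$. If $g\in H^1$, then $\sigma^2-\sigma_h^2=O(h^2)$.*

*Proof.* Put

$$z_h(x)=w(x)S_h\psi(x)-S_hg(x)=\int k(u)\,[w(x)-w(x-hu)]\,\psi(x-hu)\,du.$$

Uniformly in $|u|\le1$ we have, in $L^2$,

$$w-w(\cdot-hu)=h\,u\cdot\nabla w+o(h),\qquad |\nabla w|\,\big(\psi(\cdot-hu)-\psi\big)\to0.$$

The second relation holds because $\psi$ is bounded and its translates converge locally in measure. As $\int uk(u)\,du=0$, it follows that $\|z_h\|=o(h)$. Symmetrizing in $x$ and $x-hu$ gives

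$$\begin{aligned}2(g,z_h)&=\iint k(u)\,[w(x)-w(x-hu)]^2\psi(x)\psi(x-hu)\,du\,dx\\&=h^2\int\psi^2\,\nabla w^\top\Sigma\nabla w\,dx+o(h^2).\end{aligned}$$

Since $(w,g)=0$, we also have $\int S_h\psi\,dF=(S_hw-w,g)+(w,z_h)=o(h)$. Therefore

$$\operatorname{Var}_FS_h\psi=\|S_hg\|^2+2(g,z_h)-2(g-S_hg,z_h)+o(h^2).$$

By (2.2), $\|g-S_hg\|^2\le CE_h(g)$, so the third term is $o(E_h(g)+h^2)$. Now $\|g\|^2=\sigma^2$ and (2.3) yield (3.1). The last two assertions follow from (2.4) with $m=1$. ■

For example, let $f$ be continuous and positive with $\sqrt f\in H^1$, and let $T(F)=F(A)$ for any Borel set with $0<F(A)<1$. If $g$ were in $H^1$, then $1_A=F(A)+g/w$ would be locally in $W^{1,1}$ and hence almost everywhere constant. So smoothing reduces the variance for all small $h$, however irregular $A$ is.

When $g\in H^1$, dominated convergence gives $E_h(g)/h^2\to\int\nabla g^\top\Sigma\nabla g$. For smooth linear functionals, (3.1) then reduces to the criterion of [16].

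To go beyond $H^1$ we use kernels of higher order. Fix a bounded open set $U$ with smooth boundary and a compact set $V\subset U$, and put $r=\max(m,\lfloor d/2\rfloor+1)$. We assume:

**(A)** $f\ge c>0$ on $U$, and $\|f\|_{H^r(U)}\le L$.

**(B)** $\psi=\varphi+\vartheta$, where $\varphi$ is measurable and vanishes outside $V$, $|\varphi|\le B$, and $\vartheta$ and its derivatives up to order $2m$ are continuous and bounded by $B$.

Thus $\psi$ is an arbitrary bounded function on $V$, and $f$ is arbitrary outside $U$. The function (2.6) is constant on each side of $V$, so it satisfies (B). Write

$$\mathcal E_h=E_h(\sqrt f\,\varphi),\qquad\omega_h^2=N_h(\varphi)^2+h^{2m}.$$

Up to a term of order $h^m$, $\omega_h$ is equivalent to the $m$-th $L^2$ modulus of smoothness of $\varphi$. By (2.4),

$$\omega_h/h^m\to\infty\ \text{ if }\psi\notin H^m(U),\qquad \omega_h=O(h^m)\ \text{ if }\psi\in H^m(U). \tag{3.2}$$

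**THEOREM 3.2.** *Under* (A) *and* (B), *for a kernel of order $2m$,*

$$\sigma^2-\sigma_h^2=(1+o(1))\,\mathcal E_h+O(h^{2m}+\varepsilon_h).$$

*If $\varepsilon_h=O(h^{2m})$, then*

$$\frac{\sigma^2-\sigma_h^2}{h^{2m}}\to+\infty\quad\text{if and only if}\quad\psi\notin H^m(U).$$

*In that case $\sigma^2-\sigma_h^2\sim\mathcal E_h\asymp\omega_h^2$. Otherwise $\sigma^2-\sigma_h^2=O(h^{2m})$.*

*Proof.* If $\psi\notin H^m(U)$, then Theorem 5.1 and (3.2) give $h^{2m}=o(\mathcal E_h)$, $\mathcal E_h\asymp\omega_h^2$ and $V_h\sim\mathcal E_h$. Otherwise they show that $\mathcal E_h$ and $V_h$ are both $O(h^{2m})$. It remains to apply (2.3). ■

**COROLLARY 3.1.** *Let $d=1$, assume* (A) *and* (B), *and suppose that for some $0\le j<m$ the weak derivative $\psi^{(j)}$ has bounded variation on $U$, with jumps $\Delta_j(x)$. Then*

$$\mathcal E_h=h^{2j+1}\,\Gamma_j\sum_xf(x)\Delta_j(x)^2+o(h^{2j+1}),\qquad\Gamma_j=\frac1{2\pi}\int\frac{1-\hat k(\xi)^2}{\xi^{2j+2}}\,d\xi\in(0,\infty). \tag{3.3}$$

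*If $\varepsilon_h=o(h^{2j+1})$, the same expansion holds for $\sigma^2-\sigma_h^2$.*

*Proof.* By the Leibniz rule, $(\sqrt f\varphi)^{(j+1)}=\gamma+v$, where $v\in L^2$ and $\gamma=\sqrt f\,d\varphi^{(j)}$ is a finite signed measure. Hence $2\pi\mathcal E_h$ is the integral of $|\hat\gamma+\hat v|^2$ with the weight $(1-\hat k(h\xi)^2)\xi^{-2j-2}$. This weight is at most $Ch^{2j+2}$, so $v$ alone contributes $O(h^{2j+2})$. The measure $\gamma$ alone contributes

$$h^{2j+1}\iint\Gamma\Big(\frac{x-y}h\Big)\gamma(dx)\gamma(dy),\qquad\Gamma(s)=\frac1{2\pi}\int\frac{1-\hat k(\xi)^2}{\xi^{2j+2}}\,e^{is\xi}d\xi .$$

The function $\Gamma$ is bounded and vanishes at infinity, so the double integral tends to $\Gamma(0)\sum_x\gamma(\{x\})^2$. The cross term is $O(h^{2j+3/2})$ by the Cauchy–Schwarz inequality. The last assertion follows from Theorem 3.2. ■

For a positive kernel with distribution function $K$ we have $\Gamma_0=\int K(1-K)$, and (3.3) recovers the coefficient $-I_1$ of [13]. Here, however, there may be infinitely many jumps and a singular continuous part.

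Next we bound $\varepsilon_h$ for the functionals (2.5), with arbitrary $\mu$ and $\nu$.

**PROPOSITION 3.1.** *Let $T$ be given by* (2.5), *and let $f$ be Lipschitz on $U$. If $G\in C^1(V)$ and $D=\sup_V(|G-F|+|G'-f|)$ is small enough, then*

$$|\psi_G-\psi_F|\le C(D+J),$$

*where $0\le J\le1$, $J=0$ outside $V$, and $\int J\,dx\le CD$. If $\mu$ or $\nu$ has a bounded density, then $J\le CD$. In particular, $\varepsilon_h=O(h^{2m})$ if $f\in C^{2m}(U)$, and $\varepsilon_h=o(h)$ if $f\in C^1(U)$.*

*Proof.* On $[a,b]$ the function $f^\nu$ is Lipschitz and at least $c$. Hence replacing $F$ by $G$ changes both $q_p$ and the denominator in (2.6) by $O(D)$, uniformly in $p\in\operatorname{supp}\mu$. The inequality follows with

$$J(x)=(\mu\otimes\nu)\{(p,y):|x-y-q_p|\le CD\}.$$

The bounds on $J$ follow from Fubini's theorem and the boundedness of $f^\nu$. Finally, $\varepsilon_h\le\int|\psi_h-\psi|\,(f*|k_h|)\,dx\le CD$ for $G=F_h$, and Taylor's formula gives the stated orders of $D$. ■

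In particular, if $f\in C^4(U)$, every kernel of order four reduces the variance of trimmed means and of Huber's estimator for small $h$. The reduction is of exact order $h^3$, and no symmetry of $F$ is required.

**REMARK 3.1.** The term $\varepsilon_h$ cannot be omitted. Let $f$ be even with finite Fisher information $I$, and let $T$ be the M-functional of location with an odd score $\rho$. By the Cauchy–Schwarz inequality,

$$\sigma_h^2=\frac{\int(S_h\rho)^2f}{\big(\int f'\,S_h\rho\big)^2}\ge\frac1I,$$

while $\sigma^2=1/I$ for $\rho=-f'/f$. So smoothing never reduces the variance of the median at the Laplace law, although $\psi$ jumps. Nor does it reduce the variance for $\rho(x)=\tanh(x/2)$ at the logistic law, where $\psi$ is smooth. In [13] the passage from $\psi_h$ to $\psi$ rests on Proposition 3.1 of that paper, by which $\psi_h-\psi$ is constant up to $o(h^2)$. This fails for the median at the normal law, where $\psi_h=\psi\,f(0)/S_hf(0)$, and we do not use it.

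## 4. MEAN SQUARE ERROR AND OPTIMALITY OF THE SMOOTHED FUNCTIONALS

Throughout this section $m>d/2$, so that $r=m$. The *gain* of an estimator $T_n$ is

$$\mathcal G_n(T_n,F)=E_F\big(T(\hat F_n)-T(F)\big)^2-E_F\big(T_n-T(F)\big)^2 .$$

A gain $\mathcal G_n=o(1/n)$ is worth about $n^2\mathcal G_n/\sigma^2$ observations, which is the deficiency of [12]. For a kernel of order $2m$ and a constant $\delta>0$ put

$$\tilde T_n=T(\tilde F_{n,h}),\qquad h=(\delta/n)^{1/(2m)}.$$

Let $e_n$ be the larger of the root mean squares of $R_F(\hat F_n)$ and $R_F(\tilde F_{n,h})$. It is zero for linear functionals.

**THEOREM 4.1.** *Assume* (A), (B) *and $e_n\le n^{-1/2}$.*

(i) *There is $\delta_0\in(0,1]$, depending only on $k,c,L,U,V$, such that for $\delta\le\delta_0$ and $n\ge n_0$*

$$\mathcal G_n(\tilde T_n,F)\ge\frac{c_1\omega_h^2}n-\frac C{n^2}-\frac{Ce_n}{\sqrt n}.$$

*Here $c_1>0$, $C$ and $n_0$ depend only on $k,c,L,U,V,B$ and $\delta$.*

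(ii) *If $\psi\notin H^m(U)$ and $\sqrt n\,e_n=o(\mathcal E_h)$, then $\mathcal G_n(\tilde T_n,F)\sim\mathcal E_h/n$, whatever the value of $\delta$.*

*Proof.* The statistic $\int\psi\,d\tilde F_{n,h}=n^{-1}\sum_iS_h\psi(X_i)$ has mean $\beta_h=\int S_h\psi\,dF$. By Theorem 5.1 its second moment is $O(1/n)$. Hence (2.1) and the Cauchy–Schwarz inequality give

$$\mathcal G_n(\tilde T_n,F)=\frac{V_h}n-\beta_h^2+O\Big(\frac{e_n}{\sqrt n}\Big).$$

By Theorem 5.1 again, $V_h\ge2c_1\omega_h^2-Ch^{2m}$ and $\beta_h^2\le C\delta\omega_h^2/n$. This proves (i) for small $\delta$. Since $V_h$ and $\beta_h^2$ are both quadratic in $\psi$, we may take $B=1$ when choosing $\delta_0$. In case (ii) we have $V_h\sim\mathcal E_h$ and $\beta_h^2=o(\omega_h^2/n)=o(\mathcal E_h/n)$. ■

We now bound the gain of all estimators. Fix $F$ satisfying (A), and let $\mathcal N$ consist of the distributions $P$ whose densities satisfy

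$$\|f_P-f\|_{H^m(U)}+\|f_P-f\|_{L^1}\le\eta .$$

Here $\eta>0$ is fixed and so small that (A), and the assumptions of Section 2.3 where relevant, hold uniformly on $\mathcal N$ with adjusted constants. We need differentiability along exponential families:

**(C)** If $u$ is bounded and $dP_t\propto e^{tu}dF$ stays in $\mathcal N$, then $T(P_t)$ is continuously differentiable in $t$, with derivative $\operatorname{Cov}_{P_t}(\psi_{P_t},u)$.

This holds for linear functionals. It holds for (2.5) by the implicit function theorem applied to $P_t^\nu(q)=p$.

**THEOREM 4.2.** *Assume* (A) *and* (B) *at $F$, and* (C). *Put $h=n^{-1/(2m)}$ and*

$$d_n=\sup\Big\{\operatorname{Var}_P(\psi_P-\psi_F):\ P\in\mathcal N,\ \sup_U|f_P-f|+\|f_P-f\|_{L^1}\le h^m/\omega_h\Big\}.$$

*There are $C$ and $n_0$ such that, for $n\ge n_0$ and every estimator $T_n$,*

$$\inf_{P\in\mathcal N}\Big\{\frac{\sigma^2(P)}n-E_P\big(T_n-T(P)\big)^2\Big\}\le C\,\frac{\omega_h^2+d_n}n .$$

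*Proof.* Let $S_h^*$ be smoothing with an infinitely differentiable kernel $k^*$ of order $2m$, and put $u=S_h^*\varphi+\vartheta$. We have $|1-\hat k^*(h\xi)|\le C\lambda_h^m$ and $\langle\xi\rangle^m|\hat k^*(h\xi)|\le Ch^{-m}\lambda_h^m$. Therefore

$$\sup|u|\le C,\qquad\|\psi-u\|\le C\omega_h,\qquad\|u\|_{H^m(U)}\le C\omega_h/h^m,$$

and $\psi-u$ vanishes outside $U$ for large $n$.

Let $dP_t\propto e^{tu}dF$ for $|t|\le\tau=\eta'h^m/\omega_h$, where $\eta'>0$ is a small constant. Then $\|tu\|_{H^m(U)}\le C\eta'$. Since $H^m(U)$ is a Banach algebra, $\|f_{P_t}-f\|_{H^m(U)}\le C\eta'$. Also $\sup_U|f_{P_t}-f|+\|f_{P_t}-f\|_{L^1}\le C|t|$. For small $\eta'$, every $P_t$ is thus admissible in the definition of $d_n$, and

$$\operatorname{Var}_{P_t}(\psi_{P_t}-u)\le2d_n+C\omega_h^2. \tag{4.1}$$

Give $t$ the prior density $\Lambda(t)=\tau^{-1}\cos^2(\pi t/2\tau)$, whose Fisher information is $\pi^2/\tau^2$. Let $\mathbb E$ denote expectation over $t$ and the sample. We may assume that $Y=T_n-T(P_t)$ has $\mathbb EY^2<\infty$. Put

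$$Z=\sum_{i=1}^n\Big(u(X_i)-\int u\,dP_t\Big)+\frac{\Lambda'(t)}{\Lambda(t)}.$$

Integration by parts in $t$ and (C) give $\mathbb EYZ=\mathbb E\operatorname{Cov}_{P_t}(\psi_{P_t},u)$. Moreover, $\mathbb EZ^2=n\,\mathbb E\operatorname{Var}_{P_t}u+\pi^2/\tau^2$. From $Y^2\ge2YZ/n-Z^2/n^2$ we obtain

$$\mathbb EY^2\ge\frac1n\,\mathbb E\big[\sigma^2(P_t)-\operatorname{Var}_{P_t}(\psi_{P_t}-u)\big]-\frac{\pi^2}{n^2\tau^2}.$$

As $(n\tau)^{-2}=\omega_h^2/(\eta'^2n)$, the assertion follows from (4.1). ■

Define the *optimal gain* as $\mathcal G_n^*=\sup_{T_n}\inf_{P\in\mathcal N}\mathcal G_n(T_n,P)$.

**COROLLARY 4.1.** *Let $T(G)=\int\psi\,dG$, and assume* (A) *and* (B). *If $\psi\in H^m(U)$, then $0\le\mathcal G_n^*\le Cn^{-2}$. If $\psi\notin H^m(U)$, then*

$$\mathcal G_n^*\asymp n^{-1}\,\omega^2_{n^{-1/(2m)}},\qquad n^2\mathcal G_n^*\to\infty,$$

*and $\tilde T_n$ attains this order for every fixed $\delta\le\delta_0$, with $\delta_0$ independent of $\psi$.*

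*Proof.* Here $e_n=d_n=0$, and $\varphi$ is the same for all $P\in\mathcal N$. Combine Theorems 4.1(i) and 4.2 with (3.2), noting that $\omega_{sh}\ge s^m\omega_h$ for $s\le1$. ■

For nonlinear functionals we need a bound on $e_n$.

**LEMMA 4.1.** *Let $T$ be given by* (2.5), *let $m\ge2$, and assume* (A). *Uniformly on $\mathcal N$, $e_n=O((\log n/n)^{3/4})$. If $\mu$ or $\nu$ has a density of bounded variation, then $e_n=O(1/n)$.*

*Proof.* We write $F$ for any member of $\mathcal N$; its density is Lipschitz on $U$. Put $Z=G^\nu-F^\nu$, $D=\sup_V|G-F|$, and

$$\Omega=\sup\{|Z(s)-Z(t)|:\ s,t\in[a,b],\ |s-t|\le D/c\}.$$

By (2.6), $\int\psi\,dG=-\int Z(q_p)/f^\nu(q_p)\,\mu(dp)$. We claim that

$$|R_F(G)|\le C(D^2+\Omega). \tag{4.2}$$

By linearity in $\mu$ it suffices to take $\mu=\delta_p$. We may suppose that $D$ is small, as (4.2) is otherwise trivial. For $t\in[a,b]$ with $|t-q_p|>D/c$, the sign of $G^\nu(t)-p$ is that of $t-q_p$. For the remaining $t$,

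$$G^\nu(t)-p=f^\nu(q_p)(t-t^*)+O(D^2+\Omega),\qquad t^*=q_p-Z(q_p)/f^\nu(q_p).$$

So $\{t\in[a,b]:G^\nu(t)\ge p\}$ differs from $[t^*,b]$ by a set of measure $O(D^2+\Omega)$. This proves (4.2).

If $\nu$ has a density of bounded variation, then $Z$ is Lipschitz on $[a,b]$ with constant $CD$, and (4.2) gives $|R_F(G)|\le CD^2$. If $\mu$ has such a density $M'$, then

$$R_F(G)=-\int_a^b\big[M(F^\nu+Z)-M(F^\nu)-M'(F^\nu)Z\big]\,dt.$$

The integrand is bounded by $D$ times the variation of $M'$ on $[F^\nu(t)-D,F^\nu(t)+D]$. Since $f^\nu\ge c$, Fubini's theorem again gives $|R_F(G)|\le CD^2$.

Now take $G=\tilde F_{n,h}$, so that $G-F=S_h(\hat F_n-F)+(F_h-F)$. The case $G=\hat F_n$ is the same without smoothing. As $H^m(U)\subset C^{m-1}(\bar U)$, on $V$ we have

$$|F_h-F|\le Ch^m\le Cn^{-1/2},\qquad|F_h'-f|\le Ch^{m-1}\le Cn^{-1/4}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $ED^4\le Cn^{-2}$, which proves the second assertion.

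For the first we use Bahadur's argument [2], that is, Bernstein's inequality on a grid. With probability at least $1-n^{-2}$ we have $D\le C(\log n/n)^{1/2}$, and all increments of $\hat F_n-F$ over subintervals of $U$ of length at most $D/c$ are $O((\log n/n)^{3/4})$. Averaging with $k_h$ and $\nu$ preserves this order. The term $F_h-F$ adds at most $Cn^{-1/4}D$ to $\Omega$. Since $R_F(G)$ is bounded on the exceptional event, (4.2) completes the proof. ■

**COROLLARY 4.2.** *Assume* (A). *Let $T$, in the form* (2.5), *be either a quantile or a Winsorized mean, with $j=0$ and $m\ge3$, or a trimmed mean or Huber's functional, with $j=1$ and $m\ge4$. Then, for every $\delta>0$,*

$$\mathcal G_n(\tilde T_n,F)\sim\Gamma_j\,\delta^{(2j+1)/(2m)}\,n^{-1-(2j+1)/(2m)}\sum_xf(x)\Delta_j(x)^2 .$$

*Moreover, $\mathcal G_n^*\asymp n^{-1-(2j+1)/(2m)}$, and $\tilde T_n$ attains this order for every fixed $\delta\le\delta_0$.*

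*Proof.* In each case $\psi_P$ is piecewise linear with one or two knots, at which $\psi_P^{(j)}$ jumps. The sizes of these jumps and the distance between the knots are bounded away from zero and infinity on $\mathcal N$. The computation in Corollary 3.1, applied to $\varphi$ itself, therefore gives $\omega_h^2\asymp h^{2j+1}$ uniformly on $\mathcal N$.

By Lemma 4.1, $\sqrt n\,e_n$ is $O(n^{-1/4}(\log n)^{3/4})$ for $j=0$ and $O(n^{-1/2})$ for $j=1$. For the stated values of $m$ this is $o(h^{2j+1})$. Theorem 4.1 and (3.3) give the first assertion and the lower bound on $\mathcal G_n^*$.

For the upper bound, apply Proposition 3.1 with $D\le Ch^{m-j-1/2}$. It gives $d_n\le Ch^{m-1/2}$ for $j=0$ and $d_n\le Ch^{2m-3}$ for $j=1$. In both cases $d_n=O(\omega_h^2)$. The mean square error of $T(\hat F_n)$ is $\sigma^2(P)/n+O(e_n/\sqrt n)$ uniformly on $\mathcal N$, so Theorem 4.2 completes the proof. ■

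The restrictions on $m$ in Corollary 4.2 come from Lemma 4.1. For these nonlinear functionals we do not determine the optimal gain at smaller $m$.

## 5. APPENDIX

**LEMMA 5.1.** *Suppose that $|s(\xi)|\le C_0\min(1,|\xi|)^m$ and that, on every ball $\{|\xi|\le t\}$, the function $s$ is Lipschitz with constant $C_0\min(1,t)^{m-1}$. Let $A$ be the Fourier multiplier with symbol $s(h\xi)$, where $0<h\le1$. Then for $z\in H^r(\mathbb R^d)$, $v\in L^2$ and $\ell\ge1$,*

$$\|A(zv)-zAv\|\le C\|z\|_{H^r}\big\{(h+1/\ell)^{1/4}N_h(v)+(h\ell)^m\|v\|\big\}, \tag{5.1}$$

*with $C$ depending only on $C_0,m,d$. Moreover,*

$$N_h(zv)\le C\|z\|_{H^r}N_h(v). \tag{5.2}$$

*Proof.* The Fourier transform of $A(zv)-zAv$ at $\xi$ is

$$(2\pi)^{-d}\int\big[s(h\eta+h\zeta)-s(h\eta)\big]\,\hat z(\zeta)\,\hat v(\eta)\,d\eta,\qquad\zeta=\xi-\eta.$$

Put $\theta(\eta)=h/\lambda_h(\eta)=\max(h,\langle\eta\rangle^{-1})$.

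If $|\zeta|\le|\eta|$, the bracket is bounded in absolute value both by $C\lambda_h(\eta)^m$ and by $Ch|\zeta|\lambda_h(\eta)^{m-1}$. It is therefore at most $C|\zeta|^{1/4}\theta(\eta)^{1/4}\lambda_h(\eta)^m$. By Young's inequality, the $L^2$ norm of this part is at most

$$C\,\big\||\zeta|^{1/4}\hat z\big\|_{L^1}\,\|\theta^{1/4}\lambda_h^m\hat v\|\le C\|z\|_{H^r}\,\|\theta^{1/4}\lambda_h^m\hat v\|,$$

because $r-1/4>d/2$.

If $|\zeta|>|\eta|$, the bracket is at most $C\lambda_h(\zeta)^m$. Since $r\ge m$, the function $\lambda_h^m\langle\cdot\rangle^{-r}$ is radially nonincreasing. Thus $\lambda_h(\zeta)^m\le\langle\zeta\rangle^r\lambda_h(\eta)^m\langle\eta\rangle^{-r}$. By the inequalities of Young and Cauchy–Schwarz, this part has norm at most

$$C\|z\|_{H^r}\,\big\|\langle\eta\rangle^{-r}\lambda_h^m\hat v\big\|_{L^1}\le C\|z\|_{H^r}\,\|\theta^{1/4}\lambda_h^m\hat v\|.$$

For $\langle\eta\rangle>\ell$ we have $\theta\le h+1/\ell$. For $\langle\eta\rangle\le\ell$ we have $\theta\le1$ and $\lambda_h\le h\ell$. This proves (5.1).

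For (5.2), take $s(\xi)=\min(1,|\xi|)^m$ and $\ell=1$. Then use $N_h(v)\asymp\|Av\|+h^m\|v\|$ and $\sup|z|\le C\|z\|_{H^r}$. ■

The next theorem is the source of Theorems 3.2 and 4.1. It concerns only the function $\psi$, with $\int\psi\,dF=0$, and not the functional behind it.

**THEOREM 5.1.** *Assume* (A) *and* (B), *let $k$ be of order $2m$, and put $\beta_h=\int S_h\psi\,dF$. For every $\epsilon>0$ there are $C_\epsilon$ and $h_\epsilon>0$ such that, for $h\le h_\epsilon$,*

$$\mathcal E_h+h^{2m}\asymp\omega_h^2,\qquad|\beta_h|\le Ch^m\omega_h,\qquad|V_h-\mathcal E_h|\le\epsilon\,\omega_h^2+C_\epsilon h^{2m}. \tag{5.3}$$

*All constants depend only on $k,c,L,U,V,B$ and, where indicated, on $\epsilon$. For fixed $f$ and $\psi\notin H^m(U)$ we also have $\beta_h=o(h^m\omega_h)$.*

*Proof.* Choose $\chi\in C_c^\infty(U)$ equal to one near $V$. The functions $w=\chi\sqrt f$ and $\tilde w=\chi/\sqrt f$, extended by zero, have $H^r$ norms at most $C$. Put $g=w\varphi=\sqrt f\varphi$, so that $\varphi=\tilde wg$. By (5.2),

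$$N_h(g)\asymp N:=N_h(\varphi).$$

Together with (2.4), this gives the first relation in (5.3).

Let $Q=I-S_h$, and let $A$ be the multiplier with symbol $(1-\hat k(h\xi))^{1/2}$. Then $A$ is self-adjoint and $A^2=Q$. The function $\hat k$ has bounded derivatives of all orders, so (2.2) implies $|\nabla\hat k(\xi)|\le C\min(1,|\xi|)^{2m-1}$. By this and (2.2), Lemma 5.1 applies to both $A$ and $Q$.

Taylor's formula gives $\sup|Q\vartheta|\le Ch^{2m}$. For small $h$ we have $f=w^2$ on the support of $Q\varphi$. If $v=1$ or $v=\vartheta$, then $\|w^2v\|_{H^m}\le C$, and so

$$\Big|\int v\,Q\varphi\,dF\Big|\le C\int\lambda_h^{2m}\,|\widehat{w^2v}|\,|\hat\varphi|\,d\xi\le Ch^mN. \tag{5.4}$$

Since $\beta_h=-\int Q\psi\,dF$, the case $v=1$ gives the bound on $\beta_h$.

Splitting the integral in (5.4) at $\langle\xi\rangle=\ell$ gives the finer bound

$$|\beta_h|\le Ch^{2m}\ell^m+Ch^mN\Big(\int_{\langle\xi\rangle>\ell}\langle\xi\rangle^{2m}|\widehat{w^2}|^2d\xi\Big)^{1/2}.$$

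Divide by $h^m\omega_h$, let $h\to0$ using (3.2), and then let $\ell\to\infty$. This proves the last assertion of the theorem.

It remains to estimate

$$V_h=2\int\psi\,Q\psi\,dF-\int(Q\psi)^2dF+\beta_h^2 .$$

Replacing $Q\psi$ by $Q\varphi$ costs $O(h^{2m})$, and $\beta_h^2=O(h^{2m})$. Using (5.4) with $v=\vartheta$, we obtain

$$V_h=2\big(A(wg),A\varphi\big)-\|wQ\varphi\|^2+O(h^m\omega_h).$$

Put $\rho=(h+1/\ell)^{1/4}N+(h\ell)^m$. By Lemma 5.1, each of

$$A(wg)-wAg,\qquad wA\varphi-Ag,\qquad wQ\varphi-Qg$$

has norm at most $C\rho$. The norms of $A\varphi$, $Ag$ and $Qg$ are at most $CN$. Hence

$$V_h=2\|Ag\|^2-\|Qg\|^2+O(\rho N+\rho^2+h^m\omega_h).$$

Since $2(1-\hat k)-(1-\hat k)^2=1-\hat k^2$, the first two terms sum to $E_h(g)=\mathcal E_h$. Choose $\ell$ large and then $h_\epsilon$ small. The inequality $xy\le\epsilon'x^2+y^2/(4\epsilon')$, with $\epsilon'$ small, then bounds the error by $\epsilon\,\omega_h^2+C_\epsilon h^{2m}$. ■
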